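\documentclass[a4paper,10pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\Ion}{I_{\mathrm{ion}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Gj}{\Gamma^{(j)}}
\newcommand{\Sj}{S^{(j)}}
\newcommand{\Wt}{\widetilde{W}}
\newcommand{\Wh}{\widehat{W}}
\newcommand{\St}{\widetilde{S}}
\newcommand{\Sh}{\widehat{S}}

\title{An elementary proof of the convergence rate bound for BDDC and FETI-DP
deluxe solvers of the cardiac Bidomain equations}
\author{Claude}
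\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the condition number bound of Huynh, Pavarino and
Scacchi for BDDC and FETI-DP preconditioners with deluxe scaling, applied to the
Jacobian systems of a decoupled implicit discretization of the three-dimensional
Bidomain equations. The setting is theirs: shape-regular subdomains, vertex and
edge-average primal constraints, and a time step for which the zero-order
coefficient of the Jacobian is positive. The proof combines the least-squares
property of the deluxe average, one cutoff function for both faces and edges,
and a Hardy inequality obtained by integration by parts. It needs no fractional
Sobolev norms and quotes no face or edge lemmas. It yields the factor
$(1+\log(H/h))^2$ in place of $(1+\log(H/h))^3$. The dependence on the
coefficients is that of the authors' main lemma, whose denominator contains a
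time step factor omitted from their printed theorem.
\end{abstract}

\section{Introduction}
Our purpose is to give an elementary convergence analysis of two dual-primal
preconditioners for the Bidomain model of cardiac electrical activity: Balancing
Domain Decomposition by Constraints (BDDC) and Dual-Primal Finite Element
Tearing and Interconnecting (FETI-DP). The model couples two reaction-diffusion
equations with a system of ordinary differential equations for the cell
membrane. When the membrane variables are updated first and the potentials are
then advanced implicitly, every Newton step calls for the solution of a large
symmetric linear system.

FETI-DP is due to Farhat et al.\ \cite{farhat} and BDDC to Dohrmann
\cite{dohrmann}. Their common algebraic theory is developed in \cite{mdt,lw,ms},
and bounds of order $(1+\log(H/h))^2$ for scalar problems in three dimensions
can be found in \cite{kwd,tw}. Here $H$ is the subdomain diameter and $h$ the
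mesh size. The deluxe scaling comes from Dohrmann and Widlund \cite{dw}; see
also \cite{bpswz,cw,pd}. Zampini \cite{zampini} analyzed dual-primal methods for
the semi-implicit Bidomain system. Huynh, Pavarino and Scacchi \cite{hps} treated
the decoupled implicit scheme with deluxe scaling and obtained a bound of order
$(1+\log(H/h))^3$, and Huynh \cite{huynh} studied the monolithic scheme.

The proof in \cite{hps} follows the customary route. It bounds the deluxe weights
through generalized eigenvalue problems, passes to $H^{1/2}$ trace norms, and
estimates faces and edges separately with Lemmas 4.16, 4.17, 4.19, 4.26 and 4.30
of \cite{tw}. Most of the analysis is contained in those lemmas, which rest in
turn on a discrete Sobolev inequality and on finite element extension results.

Our contribution is a proof that bypasses this machinery. Under the hypotheses of
\cite{hps}, made explicit in (\ref{pos}) and (G1)--(G3) below, it has three
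steps.
\begin{enumerate}
\item The deluxe average solves a least-squares problem, so it can be replaced
by a constant.
\item A quotient of two distance functions cuts off a face or an edge. The cost
is an $L^2$ norm weighted by the inverse distance to the subdomain edges.
\item Integration by parts against a logarithm bounds this weighted norm, and
also the edge averages.
\end{enumerate}
The only Sobolev space results that we quote are the Poincar\'e inequality and
the $H^1$ extension theorem. The argument also removes one logarithm from the
bound of \cite{hps}, giving the exponent familiar from scalar problems.
Remark~\ref{misprint} explains a misprint in the statement of \cite{hps}.

The ingredients have precedents. Step 1 is a variational form of the parallel sum
estimates for deluxe weights \cite{cw,pd}. Cutoffs whose gradient is bounded by
the inverse distance to the edges appear in Dryja, Smith and Widlund \cite{dsw}.
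The quotient is Urysohn's function, and cutoffs built from distances have been
used on irregular planar subdomains \cite{dw12}. Step 3 is a regularized form of
Leray's logarithmic Hardy inequality \cite{leray}, proved by the usual vector
field method. What we add is the observation that these suffice for the whole
estimate.

Sections \ref{model} and \ref{methods} recall the model and its discretization,
and Section \ref{dd} defines the preconditioners. The convergence rate estimate
is stated and proved in Section \ref{rate}.

\section{The cardiac Bidomain model}\label{model}
Let $\Omega\subset\mathbb{R}^3$ be the cardiac domain. The intra- and
extracellular potentials $u^i,u^e$, their difference $v=u^i-u^e$ and the membrane
variables $w$ satisfy
\[
\begin{cases}
\chi C_m\,\partial_t v-\dive(D_i\nabla u^i)+\Ion(v,w)=0,\\
-\chi C_m\,\partial_t v-\dive(D_e\nabla u^e)-\Ion(v,w)=-I^e_{\mathrm{app}},\\
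\partial_t w=R(v,w),
\end{cases}
\]
with insulating boundary conditions. Here $\chi C_m>0$ is the membrane
capacitance per unit volume, $\Ion$ and $R$ specify the ionic model, and the
conductivity tensors $D_i,D_e$ are symmetric and positive definite.

\section{Numerical methods}\label{methods}
We write $A\lesssim B$ if $A\le CB$, where $C$ depends only on the regularity
constants of the mesh and of the subdomains, and $A\sim B$ if also $B\lesssim A$.
Thus $C$ is independent of $H$, $h$, the number of subdomains, the time step and
all coefficients of the model.

\medskip
{\bf a) Space discretization.}
Let $V_h$ be the isoparametric $Q_1$ space on a shape-regular, quasi-uniform
hexahedral mesh of maximal diameter $h$, with nodal basis $\{\varphi_x\}$.
Distinct nodes are at distance $\gtrsim h$. By equivalence of norms on the
reference element, for every element $K$ and every $f\in V_h$,
\begin{equation}\label{nodal}
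\|f\|_{L^2(K)}^2\sim h^3\sum_{x}f(x)^2,\qquad
|f|_{H^1(K)}^2\sim h\sum_{x,y}\big(f(x)-f(y)\big)^2,
\end{equation}
where $x,y$ run over the nodes of $K$. The mass matrix is lumped.

\medskip
{\bf b) Decoupled implicit time discretization.}
At each step of length $\tau$, the variables $w$ are updated with $v$ frozen. The
potentials are then computed by the backward Euler scheme, whose nonlinear
equations are solved by Newton's method.

\medskip
{\bf c) The Jacobian bilinear form.}
At a given Newton iterate, the Jacobian is the symmetric matrix of the form
\begin{equation}\label{form}
a(u,u)=\sum_x\rho_x\big(u^i(x)-u^e(x)\big)^2\int_\Omega\varphi_x
+\tau\sum_{\star=i,e}\int_\Omega D_\star\nabla u^\star\cdot\nabla u^\star,
\qquad u=(u^i,u^e)\in V_h\times V_h,
\end{equation}
where $\rho_x=\chi C_m+\tau\,\partial_v\Ion(v(x),w(x))$. As in \cite{hps}, we
assume that at all nodes
\begin{equation}\label{pos}
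0<\rho_x\le\gamma:=\chi C_m+\tau K_M,
\end{equation}
with $K_M$ an upper bound for $\partial_v\Ion$.

\section{Dual-primal preconditioners for Newton-Krylov solvers}\label{dd}

\subsection{Non-overlapping dual-primal spaces}
Divide $\Omega$ into non-overlapping subdomains $\Omega_1,\dots,\Omega_N$, each a
union of elements, with diameters $H_j\ge h$, and put $H=\max_jH_j$. Let $\Gj$ be
the set of nodes that $\Omega_j$ shares with other subdomains. These interface
nodes are partitioned into vertices, edges and faces. The letter $X$ always
denotes a face or an edge, and $\cN_X$ is the index set of the subdomains sharing
it. We spell out what is meant by a shape-regular decomposition.
\begin{itemize}
\item[(G1)] Each $H_j^{-1}\Omega_j$ is the image of a Lipschitz polyhedron, taken
from a fixed finite list, under a uniformly bi-Lipschitz map. For structured
decompositions the polyhedron is a cube. Its edges correspond to the
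\emph{wire basket} $\cW_j\subset\partial\Omega_j$.
\item[(G2)] Each $\Omega_j$ has a bounded number of faces and edges. An edge
consists of $\gtrsim H_j/h$ nodes on $\cW_j$. A face consists of all nodes in a
relatively open set $F\subset\partial\Omega_j$ with $\partial F\subset\cW_j$,
possibly together with some nodes on $\partial F$.
\item[(G3)] The boundary of every face contains an edge.
\end{itemize}
The last condition is also used in the proof in \cite{hps}. We note that
\begin{equation}\label{sep}
h+\dist(p,\cW_j)\lesssim|p-q|\qquad\text{for } p\in X,\quad q\in\Gj\setminus X .
\end{equation}
This is clear if $p\in\cW_j$ or $|p-q|\gtrsim H_j$. Otherwise $p\in F$ and
$q\notin F$. By (G1), these nearby points are joined on $\partial\Omega_j$ by a
path of length $\lesssim|p-q|$, and the path must meet $\partial F\subset\cW_j$.

Let the eigenvalues of $D_\star$ on $\Omega_j$ lie in
$[\sigma_m^{\star(j)},\sigma_M^{\star(j)}]$, with $\sigma_m^{\star(j)}>0$. Jumps
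between subdomains are unrestricted. Define $a^{(j)}$ by integrating over
$\Omega_j$ in (\ref{form}). By (\ref{nodal}) and (\ref{pos}),
\begin{equation}\label{energy}
\sum_{\star=i,e}\tau\sigma_m^{\star(j)}|u^\star|_{H^1(\Omega_j)}^2
\le a^{(j)}(u,u)\lesssim
\sum_{\star=i,e}\Big(\tau\sigma_M^{\star(j)}|u^\star|_{H^1(\Omega_j)}^2
+\gamma\|u^\star\|_{L^2(\Omega_j)}^2\Big).
\end{equation}
The local Schur complement $\Sj$ acts on pairs $u_j=(u_j^i,u_j^e)$ of nodal
vectors on $\Gj$ and is characterized by
\begin{equation}\label{schur}
|u_j|_{\Sj}^2=\min\big\{a^{(j)}(z,z):\ z\in V_h(\Omega_j)^2,\ z=u_j
\text{ on }\Gj\big\}.
\end{equation}

The average $\bar f_\cE$ over an edge $\cE$ is the arithmetic mean of the nodal
values; any other mean with weights $\lesssim h/H_j$ would do. Let $\Wt$ be the
space of families $u=(u_j)_{j=1}^N$ that are continuous in the \emph{primal}
variables, namely the vertex values and edge averages of both potentials. Let
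$\Wh\subset\Wt$ be the subspace of families that are continuous at all interface
nodes. The energy
\[
|u|_S^2=\sum_{j=1}^N|u_j|_{\Sj}^2
\]
defines operators $\St$ on $\Wt$ and $\Sh$ on $\Wh$. By (\ref{pos}) and (G3), it
vanishes only if both potentials equal one and the same constant throughout
$\Omega$. Inverses and condition numbers are taken modulo this constant.

\subsection{Restriction operators and scaling}
Let $R_X$ be the restriction to $X$, so that $R_X^T$ is the extension by zero.
The principal submatrices $\Sj_X=R_X\Sj R_X^T$ are positive definite, and the
deluxe average of $u\in\Wt$ on $X$ is
\[
\widehat u_X=\Big(\sum_{j\in\cN_X}\Sj_X\Big)^{-1}\sum_{j\in\cN_X}\Sj_XR_Xu_j .
\]
This is the normal equation of a least-squares problem:
\begin{equation}\label{ls}
\widehat u_X\quad\text{minimizes}\quad
\xi\longmapsto\sum_{j\in\cN_X}\big|R_X^T(R_Xu_j-\xi)\big|_{\Sj}^2 .
\end{equation}
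On an edge, the formula is usually applied to the dual variables alone, with the
primal averages kept fixed. Then (\ref{ls}) holds among those $\xi$ that have the
same edge averages as the $u_j$. Our proof covers both conventions.

The projection $E_D$ of $\Wt$ onto $\Wh$ keeps the vertex values and assigns
$\widehat u_X$ to each $X$. Hence $P_D=I-E_D$ is given by
\begin{equation}\label{PD}
(P_Du)_j=\sum_{X\subset\Gj}R_X^T(R_Xu_j-\widehat u_X).
\end{equation}

\subsection{FETI-DP and BDDC preconditioners}
Let $B$ be the jump operator on $\Wt$, so that $\ker B=\Wh$, and let $B_D$ be its
deluxe-scaled version, so that $B_D^TB=P_D$. The system matrix $Q$ and the
preconditioner $M^{-1}$ are
\begin{align*}
\text{FETI-DP:}&\quad Q=B\St^{-1}B^T, & M^{-1}&=B_D\St B_D^T,\\
\text{BDDC:}&\quad Q=\Sh, & M^{-1}&=E_D\St^{-1}E_D^T .
\end{align*}
For FETI-DP the multipliers are taken modulo $\ker B^T$. For BDDC, $E_D$ is
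regarded as a map from $\Wt$ to $\Wh$.

\section{Convergence rate estimate}\label{rate}
Throughout this section we set
\[
L=1+\log\frac Hh,\qquad
\Lambda=\max_{\substack{j=1,\dots,N\\ \star=i,e}}
\frac{\tau\sigma_M^{\star(j)}+H^2(\chi C_m+\tau K_M)}{\tau\sigma_m^{\star(j)}}
\ \ge 1 .
\]
We quote two textbook facts about a fixed bounded Lipschitz domain $G$ whose
closure lies in an open ball $\mathcal B$; see \cite[App.~A]{tw} and
\cite[Ch.~VI]{stein}.

\begin{proposition}[Poincar\'e inequality and extension]\label{textbook}
There is a constant $C$ such that every $f\in H^1(G)$ satisfies
$\min_{c\in\mathbb R}\|f-c\|_{H^1(G)}\le C|f|_{H^1(G)}$ and has an extension in
$H^1_0(\mathcal B)$ of norm at most $C\|f\|_{H^1(G)}$.
\end{proposition}

The next two lemmas concern scalar functions on a single subdomain. Norms and
integrals are over $\Omega_j$ unless otherwise indicated, and $\|\cdot\|$ is the
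$L^2$ norm.

\begin{lemma}[Hardy inequality]\label{hardy}
Assume (G1), dilate $\Omega_j$ so that $H_j=1$, and let
$\omega=(h^2+\dist(\cdot,\cW_j)^2)^{1/2}$. Then, for all $f\in H^1(\Omega_j)$,
\[
\|f/\omega\|^2\lesssim L^2\|f\|_{H^1}^2,\qquad
h^2\|f/\omega^2\|^2\lesssim L\|f\|_{H^1}^2,\qquad
\|1/\omega\|^2\lesssim L .
\]
\end{lemma}

\begin{proof}
A bi-Lipschitz map changes all these quantities by bounded factors, so we may work
on the reference polyhedron. Its edges lie on finitely many lines. It therefore
suffices to treat $\omega^2=h^2+r^2$, where $r$ is the distance to one of these
lines. By Proposition~\ref{textbook} we may take $f\in H^1_0(\mathcal B)$ and
integrate over $\mathcal B$. The third bound is immediate in cylindrical
coordinates.

The smooth function $\phi=1+\log(\omega/h)$ satisfies $1\le\phi\lesssim L$ on
$\mathcal B$, and
\[
|\nabla\phi|=\frac r{\omega^2}\le\frac1\omega,\qquad
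\Delta\phi=\frac{2h^2}{\omega^4},\qquad
\dive(\phi\nabla\phi)=\frac{r^2+2h^2\phi}{\omega^4}\ge\frac1{\omega^2}.
\]
Integration by parts gives
\[
\|f/\omega\|^2\le\int f^2\dive(\phi\nabla\phi)
=-2\int f\phi\,\nabla\phi\cdot\nabla f\lesssim L\,\|f/\omega\|\,\|\nabla f\|,
\]
which is the first bound. The second follows in the same way:
\[
2h^2\|f/\omega^2\|^2=\int f^2\Delta\phi=-2\int f\,\nabla\phi\cdot\nabla f
\le2\|f/\omega\|\,\|\nabla f\|\lesssim L\|\nabla f\|^2.\qedhere
\]
\end{proof}

\begin{lemma}[Cutoff]\label{cutoff}
Assume (G1) and (G2). Let $X$ be a face or an edge of $\Omega_j$, and let $\cE$ be
an edge of $\Omega_j$. For every $f\in V_h(\Omega_j)$ there is
$z\in V_h(\Omega_j)$ with $z=f-\bar f_\cE$ on $X$, $z=0$ on $\Gj\setminus X$, and
\[
|z|_{H^1}^2+H_j^{-2}\|z\|^2\lesssim L^2|f|_{H^1}^2 .
\]
\end{lemma}

\begin{proof}
The statement is invariant under dilation and under adding a constant to $f$. We
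may thus assume $H_j=1$ and, by (G1) and the Poincar\'e inequality,
$\|f\|_{H^1}\lesssim|f|_{H^1}$. Since $\omega\sim h$ on the elements that touch
$\cE$, (\ref{nodal}) and Lemma~\ref{hardy} give
\begin{equation}\label{mean}
\bar f_\cE^{\,2}\lesssim h\sum_{x\in\cE}f(x)^2
\lesssim h^2\|f/\omega^2\|^2\lesssim L|f|_{H^1}^2 .
\end{equation}
Hence, by Lemma~\ref{hardy} again, $g=f-\bar f_\cE$ satisfies
\begin{equation}\label{weighted}
\|g/\omega\|^2\le2\|f/\omega\|^2+2\bar f_\cE^{\,2}\|1/\omega\|^2
\lesssim L^2|f|_{H^1}^2 .
\end{equation}

Let $z$ be the nodal interpolant of $\theta g$, where
\[
\theta=\frac{d_0}{d},\qquad d=d_0+d_1,\qquad
d_0=\dist(\cdot,\Gj\setminus X),\qquad d_1=\dist(\cdot,X).
\]
Then $0\le\theta\le1$, and $z$ has the required values on $\Gj$. If $p\in X$ and
$q\in\Gj\setminus X$ are the nodes of these sets nearest to $x$, then (\ref{sep})
gives
\[
\omega(x)\le|x-p|+h+\dist(p,\cW_j)\lesssim|x-p|+|p-q|\le2d(x).
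\]
As $d_0$ and $d_1$ are $1$-Lipschitz, it follows that
\[
|\theta(x)-\theta(y)|
=\frac{\big|(d_0(x)-d_0(y))\,d_1(y)-(d_1(x)-d_1(y))\,d_0(y)\big|}{d(x)\,d(y)}
\le\frac{|x-y|}{d(x)}\lesssim\frac{|x-y|}{\omega(x)} .
\]
For nodes $x,y$ of an element $K$, and because $\omega\lesssim1$, we obtain
\[
|z(x)-z(y)|\lesssim|f(x)-f(y)|+h\,\frac{|g(x)|}{\omega(x)},\qquad
|z(x)|\le|g(x)|\lesssim\frac{|g(x)|}{\omega(x)} .
\]
The weight $\omega$ is $1$-Lipschitz and at least $h$, so it varies by at most a
factor $2$ on $K$. Thus (\ref{nodal}) yields
$\|z\|_{H^1(K)}^2\lesssim|f|_{H^1(K)}^2+\|g/\omega\|_{L^2(K)}^2$. Sum over $K$ and
use (\ref{weighted}).
\end{proof}

We can now state the convergence rate bound.

\begin{theorem}\label{main}
Assume (\ref{pos}) and (G1)--(G3), and let the primal variables be the vertex
values and the edge averages. With deluxe scaling, the FETI-DP and BDDC
preconditioned operators both satisfy
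\[
\cond(M^{-1}Q)\lesssim
\max_{\substack{j=1,\dots,N\\ \star=i,e}}
\frac{\tau\sigma_M^{\star(j)}+H^2(\chi C_m+\tau K_M)}{\tau\sigma_m^{\star(j)}}
\left(1+\log\frac Hh\right)^2 .
\]
\end{theorem}

The theorem is a consequence of the following stability estimate.

\begin{lemma}\label{stab}
Under the assumptions of Theorem~\ref{main},
$|P_Du|_S^2+|E_Du|_S^2\lesssim\Lambda L^2|u|_S^2$ for all $u\in\Wt$.
\end{lemma}

\begin{proof}
For each $X$ choose an edge $\cE$: take $X$ itself if it is an edge, and
otherwise an edge on its boundary. Edge averages are primal, so the constant pair
$c_X$ formed by the averages of $u_j^i$ and $u_j^e$ over $\cE$ is the same for all
$j\in\cN_X$. It is an admissible choice of $\xi$ in (\ref{ls}). By (\ref{PD}),
(G2) and (\ref{ls}),
\[
|P_Du|_S^2\lesssim\sum_X\sum_{j\in\cN_X}\big|R_X^T(R_Xu_j-\widehat u_X)\big|_{\Sj}^2
\le\sum_X\sum_{j\in\cN_X}\big|R_X^T(R_Xu_j-c_X)\big|_{\Sj}^2 .
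\]
Extend $u_j$ to $\Omega_j$ by the minimizer in (\ref{schur}). Applying
Lemma~\ref{cutoff} to its two components gives a pair $z$ equal to
$R_X^T(R_Xu_j-c_X)$ on $\Gj$. By (\ref{schur}) and the two bounds in
(\ref{energy}),
\[
\big|R_X^T(R_Xu_j-c_X)\big|_{\Sj}^2\le a^{(j)}(z,z)
\lesssim L^2\sum_{\star=i,e}\big(\tau\sigma_M^{\star(j)}+\gamma H^2\big)
|u_j^\star|_{H^1(\Omega_j)}^2
\le\Lambda L^2|u_j|_{\Sj}^2 .
\]
Each $j$ occurs for a bounded number of sets $X$, which proves the bound for
$P_D$. The bound for $E_D=I-P_D$ follows from the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
This last step is the standard algebraic argument \cite{mdt,lw,ms}, included for
completeness. Adjoints and orthogonality refer to the energy inner product
$(\cdot,\cdot)_S$.

For BDDC, $M^{-1}Q=E_DE_D^*$. If $u\in\Wh$, then
$|u|_S^2=(E_Du,u)_S\le|u|_S\,|E_D^*u|_S$. So the Rayleigh quotient
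$|E_D^*u|_S^2/|u|_S^2$ lies between $1$ and $\|E_D\|_S^2$.

For FETI-DP, $J=\St^{-1}B^T$ maps the multiplier space bijectively onto
$\Wh^\perp$, and $JM^{-1}Q=P_D^*P_DJ$. If $u\in\Wh^\perp$, then
$|P_Du|_S^2=|u|_S^2+|E_Du|_S^2$. So the Rayleigh quotient $|P_Du|_S^2/|u|_S^2$
lies between $1$ and $\|P_D\|_S^2$.

By Lemma~\ref{stab}, both upper bounds are $\lesssim\Lambda L^2$.
\end{proof}

\begin{remark}\label{misprint}
Lemma 5.1 of \cite{hps} asserts $|E_Du|_S^2\lesssim\Lambda L^3|u|_S^2$, which
gives $\cond(M^{-1}Q)\lesssim\Lambda L^3$. Lemma~\ref{stab} and
Theorem~\ref{main} imply these statements, since $L\ge1$. In the arXiv version of
\cite{hps}, Theorem 5.2 is displayed without the generic constant and without the
factor $\tau$ in the denominator. That display cannot hold literally: its
right-hand side tends to $0$ as $\tau,H\to0$ with $H/h$ fixed, while a condition
number is at least $1$. For any fixed $\tau$ the two forms differ only by a
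constant factor.
\end{remark}

\begin{remark}
Theorem~\ref{main} remains true if averages over the faces, each having
$\gtrsim(H_j/h)^2$ nodes, are added to the primal variables. On a face, take $c_X$
to be the pair of face averages. In place of (\ref{mean}), the usual trace
inequality gives
$\bar f_X^{\,2}\lesssim\|f\|_{L^2(\partial\Omega_j)}^2\lesssim\|f\|_{H^1}^2$.
The rest of the proof is unchanged.
\end{remark}

\section{Conclusions}
For shape-regular subdomains with vertex and edge-average constraints, and under
the positivity condition (\ref{pos}), we have derived the BDDC and FETI-DP deluxe
bound for the Bidomain Jacobian from a least-squares comparison, a cutoff and a
Hardy inequality. Faces and edges are handled by the same argument, whatever the
number of subdomains sharing them, and the logarithmic factor is quadratic. The
algorithms are those of \cite{hps}, where parallel numerical tests can be found.

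\end{document}
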